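# The Critical Condition Number for Distributed Binary Identification with Euclidean Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed algorithm of Wang, Zhao and Zhang identifies a parameter from binary-valued observations by projecting in a norm weighted by the information matrix. Its authors raise the question of using the ordinary projection instead. This paper determines how well conditioned the data must be for that replacement to be safe on every compact convex prior set. Suppose that the regressors are bounded, the information tends to infinity, and the noise densities have upper and lower bounds of fixed ratio on the working interval. Then the critical condition number in dimension $m\ge2$ is $1+\Theta((\log m)^{-3/2})$. Below it, all estimates converge almost surely, also under feedback. At the same order, there are a prior set with the parameter in its interior, deterministic persistently exciting regressors, and initial values for which every sensor fails and the regret is linear, with probability arbitrarily close to one. When the normalized information matrix converges, an exact dimension-free threshold is obtained.

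**Keywords** Binary-valued observations, condition number, distributed parameter estimation, Euclidean projection, triangular truncation.

## 1 Introduction

Identification with binary sensors has been studied systematically since [2]. A binary sensor carries little information far from its threshold, so recursive algorithms usually project their estimates onto a known convex set. With a scalar gain, the Euclidean projection is adequate (see [3]). With a matrix gain, the usual choice is the projection in the norm defined by the inverse gain, as in constrained least squares [4] and the online Newton step [5].

Zhang, Zhao and Guo [6] used this weighted projection to treat binary observations without persistent excitation (PE). Wang, Zhao and Zhang [1] combined it with the diffusion strategy of [7], and obtained logarithmic regret and consistency under a cooperative excitation condition. The extensions to saturated observations [8] and tampered networks [9] keep the weighted projection. It requires a new constrained quadratic program at every sensor and every step, and the first problem left open in [1] is to replace it by the ordinary projection.

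Recent works avoid this cost by changing the algorithm. Li et al. [10] give a projection-free two-step scheme under PE. Bai et al. [11] update an unconstrained iterate with a corrected gradient and use its Euclidean projection for prediction. Neither addresses the direct replacement. It is also classical that a scaled step followed by a Euclidean projection need not be a descent step (see [12, 13]), so failure on badly conditioned data is to be expected. To the best of our knowledge, the conditioning that prevents failure has not been determined.

The contributions of this paper are as follows.

- The algorithm with Euclidean projection is proved to be strongly consistent when the information diverges and its condition number is asymptotically at most $1+c\rho^{-1/2}(\log m)^{-3/2}$. Here $\rho$ is the ratio of the bounds on the noise densities, and the bounded regressors may be generated by feedback.
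- The exponent $3/2$ is proved to be sharp. For a suitable prior set and initialization, the algorithm fails under PE although the condition number never exceeds $1+c^*(\log m)^{-3/2}$. Hence no fixed bound $\kappa>1$ is sufficient in all dimensions.
- If the normalized information matrix converges to a matrix with condition number $\kappa$, the threshold is shown to be $(\sqrt\rho-1)(\sqrt\kappa-1)=2$.

The passage to continuous time follows the ODE method [14]. The sufficiency proof uses the Rademacher–Menshov dyadic decomposition [15]. The counterexample uses the logarithmic growth of triangular truncations of Hilbert-type matrices [16], which also appears in the analysis of Kaczmarz iterations [17]. The new feature is that three such logarithms compound, one of them produced by the projection itself.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 works out a planar example, and Section 6 concludes.

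## 2 Problem Formulation

### 2.1 Some Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{cond}(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$. Inequalities between symmetric matrices refer to the positive semi-definite order. The network has $n\ge1$ sensors and a symmetric stochastic weight matrix $\mathcal A=\{a_{ij}\}$.

### 2.2 Observation Model

Sensor $i$ has a regressor $\varphi_{k,i}\in\mathbb R^m$ and observes

$$s_{k+1,i}=\mathbf 1\{\varphi_{k,i}^{\rm T}\theta+d_{k+1,i}\le C\},\qquad k\ge0. \tag{1}$$

Let $\{\mathcal F_k\}$ be a filtration.

**Assumption 1** The parameter $\theta$ lies in a known compact convex set $\Omega\subset\mathbb R^m$. Put $\overline\theta=\max_{\eta\in\Omega}\|\eta\|$.

**Assumption 2** The regressor $\varphi_{k,i}$ is $\mathcal F_k$-measurable, and $\|\varphi_{k,i}\|\le\overline\varphi$ for a constant $\overline\varphi$.

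**Assumption 3** The noise $d_{k+1,i}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It has distribution function $F_i$ and a bounded density $f_i$ satisfying

$$0<\underline f\le f_i\le\rho\underline f\quad\text{on }\ \mathcal I=[C-\overline\theta\,\overline\varphi,\ C+\overline\theta\,\overline\varphi].$$

**Assumption 4** The graph of $\mathcal A$ is connected, and $a_{ii}>0$ for all $i$.

**Remark 1** Compared with [1], we take $\overline\varphi$ nonrandom and add an upper bound on the densities. We also make explicit the independence and the self-loops.

### 2.3 Distributed Algorithm with Euclidean Projection

Let $\Pi_\Omega$ be the Euclidean projection onto $\Omega$.

**Algorithm 1** Each sensor starts from $\widehat\theta_{0,i}\in\mathbb R^m$ and $P_{0,i}>0$, and repeats two steps.

1: Estimation:

$$\overline P_{k+1,i}^{-1}=P_{k,i}^{-1}+\underline f\varphi_{k,i}\varphi_{k,i}^{\rm T},$$

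$$\overline\theta_{k+1,i}=\Pi_\Omega\Big\{\widehat\theta_{k,i}+\overline P_{k+1,i}\varphi_{k,i}\big(F_i(C-\varphi_{k,i}^{\rm T}\widehat\theta_{k,i})-s_{k+1,i}\big)\Big\}. \tag{2}$$

2: Fusion:

$$P_{k+1,i}^{-1}=\sum_ja_{ij}\overline P_{k+1,j}^{-1},\qquad \widehat\theta_{k+1,i}=P_{k+1,i}\sum_ja_{ij}\overline P_{k+1,j}^{-1}\overline\theta_{k+1,j}. \tag{3}$$

This is the algorithm of [1] with only the projection changed. The average information matrix and its increments are

$$R_k=\frac1n\sum_iP_{k,i}^{-1},\qquad G_k=R_{k+1}-R_k=\frac{\underline f}{n}\sum_i\varphi_{k,i}\varphi_{k,i}^{\rm T}.$$

Write $\lambda_k=\lambda_{\min}(R_k)$.

## 3 Main Results

The following condition implies the cooperative excitation condition of [1].

**Assumption 5** Almost surely, $\lambda_k\to\infty$ and $\limsup_k\operatorname{cond}(R_k)\le\kappa$.

**Theorem 1** *Let $\Lambda=1+\lceil\log_2m\rceil$. If Assumptions 1–5 hold with*

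$$\kappa\le1+\frac1{64\sqrt\rho\,\Lambda^{3/2}},$$

*then $\widehat\theta_{k,i}\to\theta$ a.s., for every sensor and all initial values.*

The next theorem shows that the dependence on $m$ cannot be improved.

**Theorem 2** *There is an absolute constant $c^*$ with the following property. Let $m\ge2$ and $\varepsilon>0$, and let the network satisfy Assumption 4. Let the noises be independent of the past and have a common bounded density $f$ that is continuous and positive at $C$.*

*Then one can choose $\Omega$, an interior point $\theta$ of $\Omega$, deterministic regressors $\varphi_{k,i}=\varphi_k$, and initial values $\widehat\theta_{0,i}\in\Omega$, $P_{0,i}=\lambda^{-1}I$, such that Assumptions 1–3 hold with $\underline f=\inf_{\mathcal I}f$ and $\rho\le1+\varepsilon$, and:*

*(i) $\operatorname{cond}(R_k)\le1+c^*(\log m)^{-3/2}$ for all $k\ge0$;*

*(ii) $\inf_k\lambda_{\min}\big(\sum_{l=k}^{k+N-1}\varphi_l\varphi_l^{\rm T}\big)>0$ for some $N$;*

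*(iii) with probability at least $1-\varepsilon$, every sensor satisfies*

$$\liminf_{k\to\infty}\|\widehat\theta_{k,i}-\theta\|>0,\qquad \liminf_{t\to\infty}\frac1t\sum_{k<t}\big(\varphi_k^{\rm T}(\widehat\theta_{k,i}-\theta)\big)^2>0.$$

Let $\kappa^*(m,\rho)$ be the supremum of those $\kappa$ for which Assumptions 1–5 always imply strong consistency of Algorithm 1. Uniform noise centered at $C$ gives $\rho=1$ in Theorem 2, which yields the following conclusion.

**Corollary 1** *For all $m\ge2$ and $\rho\ge1$,*

$$\frac1{64\sqrt\rho\,(1+\lceil\log_2m\rceil)^{3/2}}\le\kappa^*(m,\rho)-1\le\frac{c^*}{(\log m)^{3/2}}.$$

**Remark 2** Theorem 2 covers Gaussian noise. On the same data, the weighted projection gives squared error $O(\log k/k)$ and regret $O(\log k)$ by [1]. The proof in [1] uses $\|\widehat\theta_{k,i}\|\le\overline\theta$, which matrix-weighted averaging need not preserve. This bound does hold in Theorem 2, where all sensors have the same matrices. Our proofs do not use it.

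The dependence on the dimension disappears when the information has a limiting shape.

**Theorem 3** *(a) Let Assumptions 1–5 hold, and let $R_k/\operatorname{tr}R_k$ converge a.s. If $(\sqrt\rho-1)(\sqrt\kappa-1)<2$, then $\widehat\theta_{k,i}\to\theta$ a.s. for all $i$.*

*(b) Let $(\sqrt\rho-1)(\sqrt\kappa-1)>2$ and $\varepsilon>0$. There is an instance of Assumptions 1–5 with $m=n=2$, constant regressors, uniform noises, interior $\theta$ and suitable initial values in which, with probability at least $1-\varepsilon$, neither estimate converges to $\theta$.*

**Remark 3** Part (b) shows that the factor $\rho^{-1/2}$ in Theorem 1 has the right order for $m=2$. The threshold has the same form as the classical criterion for positivity of a Jordan product (see [19]).

## 4 Proofs of the Main Results

Three lemmas are needed first. Put $K=\Omega-\theta$ and $x_k=\frac1n\sum_i\overline\theta_{k,i}-\theta\in K$. By Assumption 3, there are averages $f_{k,i}\in[\underline f,\rho\underline f]$ of $f_i$ such that

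$$F_i\big(C-\varphi_{k,i}^{\rm T}(\theta+x_k)\big)-F_i(C-\varphi_{k,i}^{\rm T}\theta)=-f_{k,i}\varphi_{k,i}^{\rm T}x_k.$$

Set $H_k=\frac1n\sum_if_{k,i}\varphi_{k,i}\varphi_{k,i}^{\rm T}$, so that $G_k\le H_k\le\rho G_k$. Let $E_j\in[0,\infty]$ be the least number such that, for all $j\le l\le l'$ and $v\in K$,

$$\|x_{l'}-v\|^2\le\|x_l-v\|^2-2\sum_{k=l}^{l'-1}(x_k-v)^{\rm T}R_k^{-1}H_kx_k+E_j. \tag{4}$$

**Lemma 1** *(a) Under Assumptions 1–5, $E_k\to0$ and $\widehat\theta_{k,i}-\theta-x_k\to0$ a.s.*

*(b) Fix $\mathcal A,\Omega,F_i,\underline f,\overline\varphi$ as in Assumptions 1–4, and fix $\kappa$. Suppose that the regressors are deterministic, $\operatorname{cond}(R_k)\le\kappa$ for all $k$, and all sensors start from the same matrix and the same point $\theta+x_0\in\Omega$. Then $E_0\to0$ in probability as $\lambda_0\to\infty$, uniformly in the regressors.*

*Proof* In (a), constants may depend on the sample path, and $k$ is large. In (b), they depend only on the fixed data, and the estimates hold from $k=0$ once $\lambda_0$ is large, with $\overline\theta_{0,i}=\theta+x_0$.

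Let $\eta_k=(\operatorname{tr}G_k)^{1/2}/\lambda_k$. Since $\operatorname{tr}R_{k+1}=O(\lambda_k)$,

$$\sum_k\eta_k^2=O\Big(\sum_k\frac{\operatorname{tr}G_k}{(\operatorname{tr}R_{k+1})^2}\Big)=O(1/\lambda_0).$$

Assumption 4 gives $\gamma:=\|\mathcal A-\frac1n\mathbf 1\mathbf 1^{\rm T}\|<1$. Fix $\beta\in(\gamma,1)$ and put

$$\varepsilon_k=\beta^k+\sum_{j\le k}\beta^{k-j}\eta_j,$$

omitting the term $\beta^k$ in case (b). Then $\varepsilon_{k-1}\le\varepsilon_k/\beta$. The sum $\sum_k\varepsilon_k^2$ is finite in (a) and is $O(1/\lambda_0)$ in (b).

Iterating the linear recursion for $P_{k,i}^{-1}$ and using $\operatorname{tr}G_j=O(\lambda_k\eta_j)$ for $j\le k$ gives $\|\overline P_{k+1,i}^{-1}-R_k\|=O(\lambda_k\varepsilon_k)$. Hence

$$\overline P_{k+1,i}=(I+O(\varepsilon_k))R_k^{-1},\qquad P_{k,i}\overline P_{k,j}^{-1}=I+O(\varepsilon_k).$$

Let $\delta_k^2=\sum_{i,j}\|\overline\theta_{k,i}-\overline\theta_{k,j}\|^2$. The matrix weights in (3) sum to $I$, so

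$$\widehat\theta_{k,i}=\sum_ja_{ij}\overline\theta_{k,j}+O(\varepsilon_k\delta_k).$$

Since $\Pi_\Omega$ is nonexpansive, $\delta_{k+1}\le(\gamma+O(\varepsilon_k))\delta_k+O(\eta_k)$, and thus $\delta_k=O(\varepsilon_k)$. Each $\widehat\theta_{k,i}-\theta$ is therefore $x_k+O(\varepsilon_k)$, and their mean is $x_k+O(\varepsilon_k^2)$.

Let $u_{k,i}=O(\varepsilon_k)$ be the increment added to $\widehat\theta_{k,i}$ in (2). As $F_i$ is Lipschitz,

$$\frac1n\sum_iu_{k,i}=-R_k^{-1}H_kx_k+\zeta_{k+1}+O(\varepsilon_k^2),$$

where $\zeta_{k+1}=\frac1nR_k^{-1}\sum_i\varphi_{k,i}(F_i(C-\varphi_{k,i}^{\rm T}\theta)-s_{k+1,i})$. This is a martingale difference with $\|\zeta_{k+1}\|^2\le\eta_k^2/\underline f$. By convexity and nonexpansiveness, uniformly in $v\in K$,

$$\begin{aligned}\|x_{k+1}-v\|^2&\le\frac1n\sum_i\|\widehat\theta_{k,i}-\theta-v+u_{k,i}\|^2\\&=\|x_k-v\|^2+2(x_k-v)^{\rm T}(\zeta_{k+1}-R_k^{-1}H_kx_k)+O(\varepsilon_k^2).\end{aligned}$$

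Now sum over $k$. The martingales $\sum\zeta_{k+1}$ and $\sum x_k^{\rm T}\zeta_{k+1}$ converge a.s., which proves (a). Doob's inequality proves (b). ∎

A *path* is a Lipschitz positive definite matrix function $R$ on $[0,T]$ with $\dot R\ge0$. Given a measurable $H$ with $\dot R\le H\le\rho\dot R$, a *solution* is a Lipschitz map $x:[0,T]\to K$ such that, for almost every $t$,

$$(\dot x+R^{-1}Hx)^{\rm T}(x-v)\le0\quad\text{for all }v\in K. \tag{5}$$

We call $-R^{-1}Hx$ the *force*. For compact convex $K$, every initial point has a unique solution, and its speed is at most the norm of the force (see [18, Chapter III]). By (5) and Gronwall's inequality, two solutions satisfy

$$\|x(t)-x'(t)\|\le\|x(s)-x'(s)\|\exp\int_s^t\|R^{-1}H\|,\qquad s\le t. \tag{6}$$

A *block* is a finite stretch $(x_k,R_k/\nu,H_k/\nu)_{l\le k\le l'}$ of a run, with a normalization $\nu>0$. Its index $k$ is placed at time $\operatorname{tr}(R_k-R_l)/\nu$.

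**Lemma 2** *Consider a sequence of blocks, possibly from different runs. Suppose that their constraint sets contain $K$ and tend to $K$ in Hausdorff distance, and that their density ratios tend to $\rho$. Suppose also that the matrices $R_k/\nu$ stay in a compact set of positive definite matrices, $\max_k\|G_k\|/\nu\to0$, and $E_l\to0$. Then a subsequence converges uniformly to a path and a solution of (5), where $H$ is a weak limit of the step functions $H_k/\operatorname{tr}G_k$.*

*Proof* Take $v$ in (4) to be the earlier iterate. Two iterates a time $h$ apart then have squared distance $O(h)+o(1)$. The matrices are uniformly Lipschitz in time, and the step functions are bounded. The Arzelà–Ascoli theorem and weak compactness give limits $x,R,H$ with $\dot R\le H\le\rho\dot R$ and

$$\|x(t)-v\|^2\le\|x(s)-v\|^2-2\int_s^t(x-v)^{\rm T}R^{-1}Hx,\qquad s\le t,\ v\in K. \tag{7}$$

The choice $v=x(s)$ shows that $\sup_{[s,t]}\|x-x(s)\|=O(t-s)$. Differentiating (7) gives (5). ∎

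For the third lemma, let $Q$ be a Lipschitz symmetric matrix function on $[0,T]$ with $\dot Q\ge0$ and $0\le Q\le\Delta I$. Consider the dyadic subintervals of generations $0,\dots,\Lambda-1$, and assume that $\operatorname{tr}Q$ increases by at most $\Delta$ on each interval of the last generation. For one of these intervals $J=[a,b]$ and a continuous vector function $v$, define

$$\operatorname{osc}_Jv=\max_J\|v-v(a)\|,\qquad [v]_J^2=\sum_{J'\subseteq J}(\operatorname{osc}_{J'}v)^2,$$

$$N_J(v)=\|v(a)\|+\sqrt\Lambda\,[v]_J,\qquad |v|_J^2=\int_Jv^{\rm T}\dot Qv.$$

The sum runs over the same dyadic family. The subscript is omitted when $J=[0,T]$.

**Lemma 3** *We have $|v|_J\le\sqrt\Delta\,N_J(v)$ and $N_J(Qv)\le2\Lambda\Delta N_J(v)$. If $\Lambda\Delta\le1/4$, then also*

$$N_J\big((I\pm Q)^{-1}v-v\big)\le4\Lambda\Delta N_J(v).$$

*Proof* Let $v^{(l)}$ be obtained by freezing $v$ at the left endpoints of generation $l$, and let $v^{(\Lambda)}=v$. On an interval $J'$ of generation $l$,

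$$|v^{(l+1)}-v^{(l)}|_{J'}^2\le\Delta(\operatorname{osc}_{J'}v)^2.$$

For $l<\Lambda-1$ this holds because the difference is zero on one half and constant on the other. For $l=\Lambda-1$ it follows from the trace assumption. Telescoping and the Cauchy–Schwarz inequality give $|v^{(l)}|_J\le\sqrt\Delta N_J(v)$ for every $l$ from the generation of $J$ up to $\Lambda$. This proves the first claim.

For $t\in J'=[a',b']$ of generation $l$, we have $\|(Q(t)-Q(a'))v(a')\|^2\le\Delta|v^{(l)}|_{J'}^2$. Thus

$$\operatorname{osc}_{J'}(Qv)\le\Delta\operatorname{osc}_{J'}v+\sqrt\Delta\,|v^{(l)}|_{J'}.$$

Minkowski's inequality gives $[Qv]_J\le\Delta[v]_J+\sqrt\Lambda\,\Delta N_J(v)$, so $N_J(Qv)\le(1+\Lambda)\Delta N_J(v)$. The last claim follows from the Neumann series. ∎

### 4.1 Proof of Theorem 1

*Proof* Put $\delta=1/(64\sqrt\rho\Lambda^{3/2})$ and $\Delta=4\delta$. Let $k_0=1$, and let $k_{j+1}$ be the first index with $\lambda_{k_{j+1}}\ge(1+2\delta)\lambda_{k_j}$. Normalize the block from $k_j$ to $k_{j+1}$ by $\lambda_{k_j}$. By Lemmas 1 and 2, almost surely every subsequence of these blocks has a further subsequence converging to a solution with

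$$I\le R\le(1+\Delta)I,\qquad R(T)-R(0)\ge\tfrac\Delta4I. \tag{8}$$

We show that all such solutions contract by a uniform factor. Time is measured by trace and $2^{\Lambda-1}\ge m$, so Lemma 3 applies to $Q=R-I$. Put $D_J=\int_Jx^{\rm T}Hx$ and $D=D_{[0,T]}$.

On a dyadic interval $J=[a,b]$, use (7) with $v=x(a)$. Since $H\le\rho\dot R$,

$$(\operatorname{osc}_Jx)^2\le2\sqrt{\rho D_J}\,\big|R^{-1}(x-x(a))\big|_J\le4\sqrt{\rho\Lambda\Delta D_J}\,[x]_J.$$

Within one generation, $\sum_JD_J=D$ and $\sum_J[x]_J^2\le[x]^2$. Summing over the $\Lambda$ generations gives

$$[x]\le4\Lambda^{3/2}\sqrt{\rho\Delta D}.$$

Next, (8) and Lemma 3 give

$$\tfrac12\sqrt\Delta\,\|x(0)\|\le|x|+|x-x(0)|\le\sqrt D+\sqrt{\Lambda\Delta}\,[x].$$

Combining the last two estimates,

$$\sqrt\Delta\,N(x)\le(2+12\sqrt\rho\,\Lambda^2\Delta)\sqrt D. \tag{9}$$

Another use of Lemma 3 yields

$$\Big|\int_0^Tx^{\rm T}(R^{-1}-I)Hx\Big|\le4\sqrt{\rho D}\,\Lambda\Delta^{3/2}N(x)\le(8\sqrt\rho\,\Lambda\Delta+48\rho\Lambda^3\Delta^2)D\le\tfrac{11}{16}D.$$

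Thus (7) with $v=0$ gives $\|x(T)\|^2\le\|x(0)\|^2-\frac58D$. By (9), the right side is at most $(1-c)\|x(0)\|^2$ for some $c=c(m,\rho)>0$.

It follows that $\|x_{k_{j+1}}\|^2\le(1-c)\|x_{k_j}\|^2+o(1)$, and hence $x_{k_j}\to0$. Every limit solution therefore starts at zero, and it vanishes identically by (6). So $x_k\to0$, and Lemma 1(a) completes the proof. ∎

### 4.2 Proof of Theorem 2

We first reduce the theorem to a deterministic construction.

**Definition 1** A *trap of ratio $\kappa>1$* consists of a compact convex set $K\ni0$, a path $R$, and a compact set $B\subset\mathbb R^m\setminus\{0\}$ meeting $K$, such that:

- $R(0)=I$, $R(T)=\kappa I$, and $\operatorname{tr}\dot R$ is bounded away from zero;
- every solution with $H=\dot R$ that starts in $B\cap K$ ends in the interior of $B$.

**Lemma 4** *If $\mathbb R^m$ has a trap of ratio $\kappa$, then the conclusions of Theorem 2 hold with any $\kappa'>\kappa$ as the bound in (i).*

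*Proof* Reparametrize the path so that $\operatorname{tr}R(\tau)=\tau$ on $[m,\kappa m]$, and extend it by $R(\kappa\tau)=\kappa R(\tau)$. For small $\sigma>0$, put

$$R^\sigma(\tau)=(1-\sigma)R(\tau)+\sigma\tau I/m.$$

Its condition number is at most $\kappa$. Let $\theta=0$, let $\Omega$ be the closed $\sigma$-neighborhood of $K$, and let $\overline\varphi=\sigma$. As $\sigma\to0$, we have $\underline f\to f(C)$ and the density ratio tends to one. Start all sensors from one point of $B\cap K$, with $P_{0,i}=\lambda^{-1}I$.

Put $b=\underline f\sigma^2$ and $A_k=\lambda R^\sigma(m+kb/\lambda)$. Choose $\varphi_k$ of length $\sigma$ as an eigenvector for the largest eigenvalue of $A_{k+1}-R_k$. This matrix has trace $b$, so that eigenvalue is positive, and the update lowers it by $b$. By induction, $A_k-R_k$ has trace zero and is at least $-bI$. Therefore $\|A_k-R_k\|\le mb$ for all $k$. This gives (i) for large $\lambda$. It also gives (ii), since $A_{k+1}-A_k\ge\sigma bI/m$.

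Let $k_j$ be the first index with $m+k_jb/\lambda\ge\kappa^jm$, and normalize the $j$th block by $\nu=\kappa^j\lambda$. We claim that there is $\sigma_0>0$ such that, if $\sigma,1/\lambda,E_0\le\sigma_0$ and $x_{k_j}\in B$, then

$$x_{k_{j+1}}\in B,\qquad\min_{k_j\le k\le k_{j+1}}\|x_k\|\ge\sigma_0,\qquad\sum_{k=k_j}^{k_{j+1}-1}x_k^{\rm T}G_kx_k\ge\sigma_0\nu. \tag{10}$$

Otherwise, Lemma 2 produces a solution for the trap that starts in $B\cap K$ and either ends outside the interior of $B$, or vanishes somewhere, or has $\int x^{\rm T}\dot Rx=0$. The first case contradicts Definition 1. So does the second, because the solution would end at zero. In the third case the force vanishes, so $x$ is constant, and the integral equals $(\kappa-1)\|x\|^2>0$. This proves the claim.

Fix a small $\sigma\le\sigma_0$. By Lemma 1(b), $\mathbb P(E_0\le\sigma_0)\ge1-\varepsilon$ for large $\lambda$. On this event, (10) holds for all $j$ by induction. Since $k_j\asymp\kappa^j$, Lemma 1(a) gives (iii). ∎

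The trap is built from the following kernels. The letters introduced in the rest of this subsection are local to it.

Let $M$ be large, $\ell=\log M$, $S=M^3$, and $\mathsf H_s=\sum_{i=1}^s1/i$. Let $M'$ be the largest integer with $2\mathsf H_M-\mathsf H_{M'}\ge2$, so that $M\le M'<M^2$. Define odd functions $g,h$ on $\mathbb Z$ by

$$g(i)=\begin{cases}1/i,&1\le i\le M,\\-1/i,&M<i\le M',\\0,&i>M',\end{cases}\qquad h(i)=\begin{cases}1/i,&1\le i\le M,\\0,&i>M.\end{cases}$$

Put $X(s)=\sum_{i=1}^sg(i)$, with $X(s)=0$ for $s\le0$. Then $0\le X\le\mathsf H_M$. Moreover, $X(s)\ge2$ for $s\ge M$, and $X(s)<3$ for $s\ge M'$.

In $\mathbb R^S$, with coordinates $1\le j\le S$, set

$$g_k=(g(k-j))_j,\qquad h_k=(h(k-j))_j,\qquad v_k=(X(k-j))_j,\qquad 1\le k\le S,$$

and $v_0=0$. Split $g_k=g_k^++g_k^-$ into its parts supported on $j<k$ and on $j>k$. Then $v_k-v_{k-1}=g_k^+$. Below, $c$ denotes absolute constants.

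**Lemma 5** *For large $M$, the following hold.*

*(a) $\sum_kg_kg_k^{\rm T}\le cI$ and $\sum_kh_kh_k^{\rm T}\le cI$.*

*(b) $\|v_k\|\le4\sqrt S$ and $\|v_l-v_k\|\le c\ell\sqrt{|l-k|}$.*

*(c) $(g_k^-)^{\rm T}v_l\le0$ for all $k,l$, with equality when $l\le k$.*

*(d) $|g_k^{\rm T}v_k|\le c\ell^2$ for all $k$. If $k>M^2$ and $0\le s\le S-k$, then $|g_k^{\rm T}v_{k+s}+\frac12X(s)^2|\le c$.*

*Proof* The partial sums of $\sum_i\sin(i\omega)/i$ are uniformly bounded. Hence $g$ and $h$ have uniformly bounded Fourier transforms, which proves (a).

We have $\|v_k\|^2\le9S+M^2\mathsf H_M^2$ and $\sum_i|g(i)|\le c\ell$. With Young's convolution inequality, these bounds give (b) and the first part of (d).

Put $\Psi(s)=\sum_{i=1}^sg(i)X(s-i)$, with $\Psi(s)=0$ for $s\le0$. Then $(g_k^-)^{\rm T}v_l=-\Psi(l-k)$, and

$$|\Psi(s)-X(s)^2|\le\sum_{\substack{1\le i,j\le s\\i+j>s}}\frac1{ij}=\mathsf H_s^2-\sum_{k=1}^s\frac{2\mathsf H_{k-1}}k=\sum_{k=1}^s\frac1{k^2}<2.$$

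Thus $\Psi(s)>0$ for $s\ge M$. For $s<M$, all its terms are nonnegative. This proves (c).

For $k>M^2$, we have

$$g_k^{\rm T}v_{k+s}=\sum_{i\ge1}g(i)X(s+i)-\Psi(s).$$

The terms with $i\le s$ sum to $X(s)^2$ with error at most one, since $|X(s+i)-X(s)|\le i/s$. In the terms with $i>s$, replacing $X(s+i)$ by $X(i)$ costs at most $\sum_{i>s}s/i^2\le1$. Finally,

$$2g(i)X(i)=X(i)^2-X(i-1)^2+g(i)^2,$$

so these terms sum to $-\frac12X(s)^2$ up to an absolute constant. This proves (d). ∎

**Lemma 6** *For all large $M$, the space $\mathbb R^{2S+2}$ has a trap of ratio at most $1+c\ell^{-3/2}$.*

*Proof* Let $L\ge1$ be a large absolute constant, fixed in Steps 3 and 4, and define $\Delta>0$ by

$$\ell^3\Delta^2=L.$$

Until $L$ is fixed, constants $c$ do not depend on it. The symbols $O$ and $o$ in Steps 1–4 refer to $M\to\infty$ with $L$ fixed. Note that $\ell\Delta\to0$.

Write $x=(\xi,z)$, with $\xi\in\mathbb R$ and $z=(r,v,w)\in\mathbb R\times\mathbb R^S\times\mathbb R^S$. Let $e_0$ and $e_*$ be the unit vectors of the coordinates $\xi$ and $r$, and let $e_1,\dots,e_S$ be the standard basis of $\mathbb R^S$. Define

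$$Z=\{(r,v,0):\ \|v\|\le r\le5\Delta,\ \ (g_k^-)^{\rm T}v\le0\text{ for all }k\}.$$

We shall move $z$ along the faces of $Z$ in such a way that $\xi$ increases.

**Step 1: The motion in $Z$.** Define a vector $a(t)$ and a scalar $y(t)$ on $[0,2S+1]$ by the following table, in which $1\le k\le S$ and $p$ is given in (11).

| Interval | $a(t)$ | $y(t)$ |
|---|---|---|
| lift, $[0,1)$ | $\sqrt\Delta\,(1,0,0)$ | $4\sqrt\Delta$ |
| drive $k$, $[2k-1,2k)$ | $\sqrt\Delta\,(0,g_k,e_k)$ | $\sqrt{\Delta/S}$ |
| probe $k$, $[2k,2k+1)$ | $\sqrt\Delta\,(0,0,h_k)$ | $-p(t)/2$ |

Let $z^\circ$ be continuous and linear on each unit interval. It moves from $0$ to $(4\Delta,0,0)$ during the lift, and equals $(4\Delta,\Delta v_k/\sqrt S,0)$ throughout probe $k$. By Lemma 5(b) and (c), it stays in $Z$. Set

$$Q(t)=\int_0^taa^{\rm T},\qquad p=a^{\rm T}(I-Q)^{-1}z^\circ. \tag{11}$$

Lemma 5(a) gives $Q\le c\Delta I$.

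The vector $ay-\dot z^\circ$ is zero during the lift. It equals $\Delta S^{-1/2}(0,g_k^-,e_k)$ during drive $k$, and has only a $w$-component during the probes. By Lemma 5(c),

$$(ay-\dot z^\circ)^{\rm T}z\le0=(ay-\dot z^\circ)^{\rm T}z^\circ\quad\text{for all }z\in Z. \tag{12}$$

**Step 2: The size of $p$.** Extend $Q$ and $z^\circ$ as constants until the time interval has length the next power of two. The increments of $Q$ on unit intervals have rank at most one. Thus Lemma 3 applies, with $\Lambda\le c\ell$ and with $c\Delta$ in place of $\Delta$.

By Lemma 5(b), each generation contributes at most $c\ell^2\Delta^2$ to $[z^\circ]^2$. Hence $N(z^\circ)\le c\ell^2\Delta$. Expand $p=\sum_{j\ge0}p_j$, where $p_j=a^{\rm T}Q^jz^\circ$. Lemma 3 gives

$$\|p_j\|_{L^2}\le c\sqrt\Delta\,(c\ell\Delta)^j\ell^2\Delta.$$

So $\|p_1\|_{L^2}\le cL\sqrt\Delta$, and the terms with $j\ge2$ have total norm $o(\sqrt\Delta)$.

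The term $p_0$ vanishes on the probes and is $O(\Delta^{3/2})$ on the lift. On drive $k$ it equals $\Delta^{3/2}S^{-1/2}(g_k^{\rm T}v_k+O(1))$. By Lemma 5(d),

$$\|p_0\|_{L^2}^2=O\big(\Delta^3(1+M^2\ell^4/S)\big)=o(\Delta).$$

During probe $k$, the $w$-component of $Qz^\circ$ is $\Delta^2S^{-1/2}\sum_{j\le k}e_jg_j^{\rm T}v_k$. For $k>M^2+M$, Lemma 5(d) therefore gives

$$p_1=\frac{\Delta^{5/2}}{\sqrt S}\sum_{s=1}^M\frac{g_{k-s}^{\rm T}v_k}{s}=-\frac{\Delta^{5/2}}{\sqrt S}\Big(\frac{\ell^3}6+O(\ell^2)\Big).$$

Altogether,

$$\|p\|_{L^2}+\|y\|_{L^2}\le cL\sqrt\Delta,\qquad\int_{\rm probes}p^2\ge\Big(\frac{L^2}{36}-o(1)\Big)\Delta. \tag{13}$$

**Step 3: Realizing the motion by a path.** We solve for scalars $\xi^\circ,q$ and a vector $b$, starting from $1,0,0$:

$$\dot\xi^\circ=\alpha y,\qquad\dot q=\alpha^2,\qquad\dot b=\alpha a,\qquad\alpha=-\frac{y+p}u-a^{\rm T}(I-Q)^{-1}b, \tag{14}$$

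where

$$R=\begin{pmatrix}1-q&-b^{\rm T}\\-b&I-Q\end{pmatrix}^{-1},\qquad x^\circ=(\xi^\circ,z^\circ),\qquad u=e_0^{\rm T}Rx^\circ.$$

Consider an initial interval on which (14) has a solution with $q\le\sqrt\Delta$. There $R=I+o(1)$ and $|\xi^\circ-1|\le\|\alpha\|_{L^2}\|y\|_{L^2}=o(1)$, so $u=1+o(1)$ uniformly. Extend $\alpha$ by zero and $b$ as a constant. Since $(\operatorname{osc}_Jb)^2\le c\Delta\int_J\alpha^2$, we have $N(b)\le c\ell\sqrt\Delta\|\alpha\|_{L^2}$. Lemma 3 then gives

$$\|a^{\rm T}(I-Q)^{-1}b\|_{L^2}\le c\ell\Delta\|\alpha\|_{L^2}.$$

By (13) and (14), on that interval,

$$\|\alpha\|_{L^2}\le cL\sqrt\Delta,\qquad\|\alpha+y+p\|_{L^2}=o(\sqrt\Delta). \tag{15}$$

In particular, $q=O(\Delta)$ never reaches $\sqrt\Delta$. Hence the solution exists, and (15) holds, on all of $[0,2S+1]$.

Put $\psi=(\alpha,a)$. Then $\dot R=R\psi\psi^{\rm T}R\ge0$, so $R$ is a path with $R(0)=I$. The $z$-component of $Rx^\circ$ is $(I-Q)^{-1}(z^\circ+ub)$, so (14) gives $\psi^{\rm T}Rx^\circ=-y$. The force at $x^\circ$ is therefore

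$$-R^{-1}\dot Rx^\circ=(\alpha y,\ ay). \tag{16}$$

On the probes, $-(y+p)y=p^2/4$. On the other intervals, $\int y^2=17\Delta$. From (13) and (15),

$$\xi^\circ(2S+1)-1=-\int(y+p)y+o(\Delta)\ge\Big(\frac{L^2}{144}-cL-o(1)\Big)\Delta.$$

For large $L$, the function $\xi^\circ$ thus reaches $\xi_1:=1+L^2\Delta/200$. Let $T_1$ be the first time it does so, stop the path there, and set

$$K=[0,\xi_1]\times Z.$$

By (12) and (16), $x^\circ$ solves (5) on $[0,T_1]$ with $H=\dot R$.

**Step 4: Returning to a scalar matrix.** Write $q=q(T_1)$. Since $\|b\|\le cL\Delta$,

$$\|R(T_1)-I-qe_0e_0^{\rm T}\|\le\Gamma:=c_1L\Delta$$

for large $M$, where $c_1\ge11$ is absolute. Put $U=e_0e_*^{\rm T}+e_*e_0^{\rm T}$ and

$$R'=(1+q+2\Gamma)I-\Gamma U,\qquad R''=(1+q+4\Gamma)I.$$

Then $R(T_1)\le R'\le R''$. Continue the path linearly to $R'$ and then to $R''$, in unit time each.

Consider any solution with $\|x(T_1)-x^\circ(T_1)\|\le\Delta$. On these two intervals, $x=e_0+O(\Delta)$ and the force is $-\dot Re_0+O(\Delta^2)$. Hence $\xi$ decreases by at most $5\Gamma+O(\Delta^2)$.

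On the second interval, the force on $z$ is $-\Gamma e_*+O(\Delta^2)$. Use (5) with the test point $(\xi,0)$, and note that $r\ge\|z\|/\sqrt2$ on $Z$. While $z\ne0$, its norm decreases at rate at least $\Gamma/\sqrt2-O(\Delta^2)>5\sqrt2\Delta$. As $\|z\|\le5\sqrt2\Delta$ on $Z$, the solution ends with $z=0$.

Denote its endpoint by $\Xi(x(T_1))e_0$. By (6), the function $\Xi$ is 2-Lipschitz for large $M$. Moreover,

$$\xi_1\ge\Xi^\circ:=\Xi(x^\circ(T_1))\ge1+\Big(\frac{L^2}{200}-5c_1L-o(1)\Big)\Delta.$$

Fix $L$ so large that Step 3 applies and $L^2/200>5c_1L$. Then fix any sufficiently large $M$, so that $\Xi^\circ>1$ and $\Delta<1/100$.

**Step 5: Stability.** Let $x^\epsilon=(\xi^\epsilon,z^\epsilon)$ be the solution starting from $(1+\epsilon)e_0$, where $\epsilon\downarrow0$. By (12), it equals $(1+\epsilon)x^\circ$ until the first time $t_\epsilon$ at which $(1+\epsilon)\xi^\circ=\xi_1$. Since $T_1$ is a first hitting time, $t_\epsilon\to T_1$.

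On $[t_\epsilon,T_1]$, the forces at $x^\epsilon$ and $x^\circ$ differ by $O(\epsilon)$, by (6). As $K$ is a product, (5) holds separately for $\xi$ and $z$. Therefore

$$\|z^\epsilon(T_1)-z^\circ(T_1)\|\le\epsilon\|z^\circ(t_\epsilon)\|+o(\epsilon)\le6\Delta\epsilon+o(\epsilon).$$

Also $\xi^\epsilon(t_\epsilon)\ge\xi^\circ(t_\epsilon)$. Whenever $\xi^\epsilon<\xi^\circ$, the upper constraint does not act on $\xi^\epsilon$, so the gap grows at rate $O(\epsilon)$. Hence $\xi_1-o(\epsilon)\le\xi^\epsilon(T_1)\le\xi_1$.

We can thus choose $\epsilon_0\in(0,\Xi^\circ-1)$ such that, for $0\le\epsilon\le\epsilon_0$,

$$\|x^\epsilon(T_1)-x^\circ(T_1)\|\le\Delta/2,\qquad|\Xi(x^\epsilon(T_1))-\Xi^\circ|\le\epsilon/4.$$

Finally, continue the path linearly from $R''$ to $\mu R''$, where $\mu=\Xi^\circ/(1+\epsilon_0/2)\in(1,\xi_1]$. This last piece divides every solution by $\mu$. The complete path therefore maps the segment $[1,1+\epsilon_0]e_0$ into $[1+\epsilon_0/4,1+3\epsilon_0/4]e_0$.

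Let $B=[1,1+\epsilon_0]\times\{\|z\|\le\eta\}$. For small $\eta>0$, (6) and Step 4 show that every solution starting in $B\cap K$ ends with $z=0$ and $1<\xi<1+\epsilon_0$. This is a trap, and its ratio is $\mu(1+q+4\Gamma)=1+O(\ell^{-3/2})$. ∎

*Proof of Theorem 2* A trap in dimension $m_0$ gives one of the same ratio in every larger dimension. To see this, replace $K$ by $K\times\{0\}$, multiply $B$ by the closed unit ball of the new coordinates, and append the diagonal block $(\operatorname{tr}R/m_0)I$ to $R$.

For large $m$, apply Lemma 6 with the largest $M$ such that $2M^3+2\le m$. Then $\ell\asymp\log m$, and Lemma 4 proves the theorem. For the finitely many remaining $m\ge2$, use the trap of Example 1 below and enlarge $c^*$. ∎

### 4.3 Proof of Theorem 3

*Proof* (a) Let $\Sigma=\lim R_k/\operatorname{tr}R_k$. Cut the run into blocks on which the trace doubles, each normalized by its initial trace. Every limit in Lemma 2 has $R(t)=(1+t)\Sigma$ on $[0,1]$, and $H=\Sigma^{1/2}W\Sigma^{1/2}$ with $I\le W\le\rho I$.

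Put $a=\Sigma^{-1/2}x$ and $b=\Sigma^{1/2}x$. The Kantorovich inequality states that $\|a\|\|b\|\le\frac{\kappa+1}{2\sqrt\kappa}\|x\|^2$. Since $\|W-\frac{\rho+1}2I\|\le\frac{\rho-1}2$,

$$x^{\rm T}\Sigma^{-1}Hx=a^{\rm T}Wb\ge\Big(\frac{\rho+1}2-\frac{\rho-1}2\cdot\frac{\kappa+1}{2\sqrt\kappa}\Big)\|x\|^2. \tag{17}$$

The coefficient has the same sign as $2-(\sqrt\rho-1)(\sqrt\kappa-1)$. By (5) with $v=0$, all limit solutions contract by a uniform factor. We conclude as in Section 4.1.

(b) Take $\Sigma=\operatorname{diag}(\kappa,1)/(\kappa+1)$ and $x=e=(1,-1)^{\rm T}/\sqrt2$. Let $V$ be the reflection taking $b/\|b\|$ to $a/\|a\|$, and put $W=\frac{\rho+1}2I-\frac{\rho-1}2V$. Then (17) is an equality, with a negative right side.

Let $w_1,w_2$ be orthonormal eigenvectors of $W$ for the eigenvalues $1,\rho$. Give sensor $i$ the constant regressor $\sigma\Sigma^{1/2}w_i$. Give the two sensors uniform noises centered at $C$, with densities $1$ and $\rho$. Set $\underline f=1$, $a_{ij}=1/2$, $\theta=0$ and $P_{0,i}=(\lambda\Sigma)^{-1}$. Let $\Omega$ be the closed $\sigma$-neighborhood of $K=[-1,1]e$.

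For small $\sigma$, we have $G_k=\sigma^2\Sigma/2$ and $H_k=\sigma^2\Sigma^{1/2}W\Sigma^{1/2}/2$. As $\sigma$, $1/\lambda$ and $E_0$ tend to zero, the limit solutions on doubling blocks have the form $\xi e$. A positive $\xi$ increases strictly until it reaches one, and then stays there. Hence the solutions starting in $B=\{x:e^{\rm T}x\ge1/2,\ \|x\|\le2\}$ end in the interior of $B$.

Start both sensors at $e$. The argument for the first assertion of (10) shows that, for small $\sigma$ and large $\lambda$, all block endpoints lie in $B$ with probability at least $1-\varepsilon$. Lemma 1(a) completes the proof. ∎

## 5 An Example

The following example shows that failure already occurs with two parameters.

**Example 1** Let $e=(1,-1)^{\rm T}/\sqrt2$, $K=[-1,1]e$, $A=\operatorname{diag}(10^4,1)$ and $u=(100,1)^{\rm T}$. Let $R$ pass linearly through

$$I\ \le\ A\ \le\ A+uu^{\rm T}\ \le\ 20002\,I.$$

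While $|\xi|<1$, a solution $x=\xi e$ with $H=\dot R$ satisfies $\dot\xi=-(e^{\rm T}R^{-1}\dot Re)\xi$.

The integral of $e^{\rm T}R^{-1}\dot Re$ over the first segment is $\log100$. On the second, $(A+\tau uu^{\rm T})^{-1}u=A^{-1}u/(1+2\tau)$, so the integral is $-\frac{99^2}{400}\log3$. On the third, the matrices commute and the integral is at most $\log20002$. The total is less than

$$4.61-26.91+9.91<0.$$

Hence the solution starting from a sufficiently small $\xi_0>0$ ends above $\xi_0$. Solutions on a segment cannot cross, so every solution starting at or above $\xi_0$ ends strictly above it. Thus $B=\{x:e^{\rm T}x\ge\xi_0,\ \|x\|\le2\}$ defines a trap of ratio $20002$.

## 6 Concluding Remarks

The weighted projection in [1] cannot in general be replaced by the Euclidean one, even under PE with an interior parameter. For a fixed density ratio, the replacement is safe on all compact convex sets only up to a condition number $1+\Theta((\log m)^{-3/2})$. The dependence on $m$ comes from persistent changes in the shape of the information matrix, since it disappears when that shape converges.

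These are worst-case results. The counterexamples use specially chosen prior sets and small initial gains, and the constants in Lemma 6 require a very large dimension. It remains to determine the leading constant of $\kappa^*(m,\rho)-1$, its joint dependence on $m$ and $\rho$, and the thresholds for particular sets such as boxes and balls.
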